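\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\hypersetup{urlcolor=blue, citecolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\KL}{{\rm KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title[Drift estimation beyond the stationary rate]{Drift estimation beyond the
stationary rate: posterior contraction and lower bounds in time-dependent media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how fast the drift function of a linear stochastic heat equation can be
learnt from noisy measurements of the state over a long time $t$. For constant
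diffusivity on an interval, Reich and Rozdeba found that the Kalman--Bucy
posterior contracts at the rate of a stationary inverse problem, which is at best
$t^{-\beta/(2\beta+5)}$ for a drift of Sobolev regularity $\beta$. We determine how
far this rate can be improved by a known, uniformly elliptic diffusivity that is
fixed in advance. No estimator improves on it if the diffusivity is independent of
time, or uniformly $1/2$-H\"older in space. For $0<s<1/2$, however, there is a
time-dependent $s$-H\"older diffusivity, arbitrarily close to one, for which the
same prior yields the rate $t^{-\beta/(2\beta+4+2s)}$. We prove a matching lower
bound for arbitrary time dependence, and find the optimal rate for any number of
diffusivity profiles held for unit times. On the torus, the best gain is logarithmic
in dimension two and there is none in higher dimensions. In the absence of additive
model noise, the gain also disappears if the profiles are i.i.d.\ and unobserved.
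\end{abstract}

\maketitle

%
\section{Introduction}
%

This paper is concerned with recovering the drift function $f^\ast$ in the
stochastic heat equation
\begin{equation}\label{eq:SEE}
\dd u_t=\nabla\cdot(a_t\nabla u_t)\,\dd t+f^\ast\dd t+\gamma^{1/2}\dd w_t,\qquad u_0=0,
\end{equation}
from the measurements
\begin{equation}\label{eq:obs}
\dd y_t=u_t\,\dd t+\rho^{1/2}\dd v_t,\qquad y_0=0,
\end{equation}
as $t\to\infty$. Here $w_t$ and $v_t$ are independent cylindrical Wiener processes,
the noise levels $\gamma\ge0$ and $\rho>0$ are fixed, and the domain is
$\Omega=(0,\pi)^d$. Our main case is $d=1$ with zero Dirichlet boundary conditions.
For $d\ge2$ we use periodic boundary conditions and functions of mean zero. We call
the diffusivity $a$ the \emph{medium}, and the function $x\mapsto a_t(x)$ its
\emph{profile} at time $t$. The medium is bounded above and below by positive
constants and does not depend on $w$, $v$ or the data. It is known to the observer,
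except in Section~\ref{sec:hidden}.

\citet{RR20} treat the case $d=1$, $a\equiv1$ by a Kalman--Bucy filter for the pair
of state and drift. For a Gaussian prior of regularity $\alpha$ and a drift of
Sobolev regularity $\beta$, a slow manifold approximation leads them to the squared
posterior contraction rate
\begin{equation}\label{eq:RR}
t^{-2\min\{\alpha,\beta\}/(2\alpha+5)}.
\end{equation}
This is also the rate of the stationary problem, in which one measures the solution
of $-u''=f^\ast$. They conclude that nothing is lost by having to estimate the
states. We ask whether something can be gained from the dynamics, and how much.

Nothing can be gained in a time-independent medium, however rough: for $d=1$ the
minimax squared error is always of order $t^{-2\beta/(2\beta+5)}$
(Theorem~\ref{thm:stationary}). One might expect the same of a medium that changes
slowly, since the state then passes from one equilibrium to the next. This is false.
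For $d=1$ and $0<s<1/2$ we give a medium that is uniformly $s$-H\"older in space, is
arbitrarily close to one, and changes once per unit of time, for which the prior of
\citet{RR20} has the squared contraction rate
\begin{equation}\label{eq:new}
t^{-2\min\{\alpha,\beta\}/(2\alpha+4+2s)}
\end{equation}
for all $\alpha,\beta>0$ (Theorem~\ref{thm:posterior}). For $\alpha=\beta$ the
filter thus beats, by a power of $t$, the minimax rate of every stationary problem
through which it passes.

Our main result, Theorem~\ref{thm:minimax}, gives the limit of this effect. The best
worst-case squared error, over all estimators and all uniformly $s$-H\"older media
with arbitrary measurable time dependence, is of order
\begin{equation}\label{eq:table}
\begin{cases}
t^{-2\beta/(2\beta+4+2\min\{s,1/2\})} & \text{if } d=1,\\
(t\log t)^{-2\beta/(2\beta+6)} & \text{if } d=2 \text{ and } s=0,\\
t^{-2\beta/(2\beta+4+d)} & \text{otherwise}.
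\end{cases}
\end{equation}
Here $s=0$ means that no continuity is required, and the medium may be chosen in
terms of $t$ and $\beta$. The theorem also covers media that switch between $m$
profiles at integer times. For $d=1$, $s=0$ and $m\le t^{1/(2\beta+4)}$, the use of
$m$ well-chosen profiles is worth as much as multiplying the observation time by $m$.

Finally, let $\gamma=0$ and let the profiles be i.i.d.\ and unobserved, so that the
medium becomes part of the hidden state. The minimax rate is then the stationary
one, whatever the law of the profiles (Theorem~\ref{thm:hidden}). This applies to
the medium behind \eqref{eq:new}, for which state estimation in this wider sense
therefore costs a power of $t$.

Rates for stationary linear inverse problems are classical. See, for example,
\citet{Cav08} for minimax theory, \citet{KVZ11} for diagonal Gaussian priors, and
\citet{ALS13} and \citet{GVY20} for operators that do not commute with the prior
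covariance. Theorem~\ref{thm:stationary} is a routine extension of this theory and
serves as our benchmark. More recently, \citet{PR25} have derived lower bounds for
noisily observed stochastic evolution equations. Their unknowns are coefficients of
a time-independent generator, which enter the covariance of the data rather than its
mean. \citet{AG25} obtain posterior contraction rates for a nonlinear reaction term
on growing domains.

The physical mechanism behind \eqref{eq:new} is not new. A ripple of amplitude
$\epsilon$ and frequency close to $k$ in the medium converts the $k$th drift mode
into a low-frequency response of size $\epsilon/k$, whereas the direct response has
size $1/k^2$. Frequency shifting of this kind is the basis of structured
illumination microscopy \citep{Gus00}, which has also been carried out with unknown
patterns \citep{Mud12}. Closest to our construction is the work of \citet{BS14}, who
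modulate the coefficients of a stationary diffusion equation by plane waves in order
to reconstruct a source from boundary data. Our contribution is the exact
statistical value of such modulations in the model \eqref{eq:SEE}--\eqref{eq:obs}.
We are not aware of earlier results giving the improved rates in \eqref{eq:new} and
\eqref{eq:table}, or lower bounds that hold over all time-dependent media.

We proceed as follows. Section~\ref{sec:math} expresses the estimation problem
through its Fisher information operator. Time-independent media are treated in
Section~\ref{sec:stationary}. Section~\ref{sec:dynamic} contains the example and the
matching bounds for time-dependent media. Unobserved media are the subject of
Section~\ref{sec:hidden}, and Section~\ref{sec:conclusions} lists what remains open.
A standard smoothing estimate is proved in the Appendix.

%
\section{Mathematical problem formulation}\label{sec:math}
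%

Let $H=L^2(\Omega)$ if $d=1$, and let $H$ be the subspace of functions of mean zero
if $d\ge2$. The operator $A=-\Delta$ on $H$ has orthonormal eigenfunctions $e_j$ and
eigenvalues $1\le\lambda_1\le\lambda_2\le\cdots$ with $\lambda_j\asymp j^{2/d}$. For
$d=1$ we have $e_k(x)=\sqrt{2/\pi}\sin(kx)$. We write
$\|f\|_\sigma=\|A^{\sigma/2}f\|$ for the Sobolev norms, $\|\cdot\|_\HS$ for the
Hilbert--Schmidt norm, and $Q[f]=\langle Qf,f\rangle$ for the quadratic form of an
operator $Q$. The projection $P_K$ onto the span of the $e_j$ with
$\lambda_j\le K^2$ has rank $\lesssim K^d$ for all $K>0$. We denote by $H_K$ the
range of $P_{4K}-P_{2K}$, so that $\dim H_K\asymp K^d$ for large $K$.

\begin{assumption}\label{ass:medium}
Constants $\Lambda>1$, $L>0$ and $s\in[0,1]$ are fixed. The medium is a measurable
function of $(t,x)$ with values in $[\Lambda^{-1},\Lambda]$. If $s>0$, then
$|a_t(x)-a_t(x')|\le L|x-x'|^s$ for all $t,x,x'$. For $d\ge2$ this condition refers
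to the periodic extension of $a_t$.
\end{assumption}

We denote the class of these media by $\mathcal A_{s,\infty}$. A medium is
\emph{stepwise} if its profile is constant on each interval $[n,n+1)$,
$n=0,1,\dots$. The stepwise media in $\mathcal A_{s,\infty}$ with at most $m$
different profiles form the class $\mathcal A_{s,m}$. Constants $c,C>0$, and those
implied by $\lesssim$ and $\asymp$, may depend on
$d,s,\Lambda,L,\gamma,\rho,\alpha,\beta$, but not on $t$, $K$, $m$, $f$ or the medium.

Let $A_t=-\nabla\cdot(a_t\nabla\,\cdot\,)$, defined through its form, so that
$\Lambda^{-1}A\le A_t\le\Lambda A$. The equation $\dot z+A_tz=g$ is well posed in
the variational sense \citep{LM72}, and testing it with $z$ gives
\begin{equation}\label{eq:energy}
\frac{\dd}{\dd t}\|z_t\|^2+\Lambda^{-1}\|z_t\|_1^2\le\Lambda\|g_t\|_{-1}^2 .
\end{equation}
In the same way, the propagator $U(t,\tau)$ of the homogeneous equation satisfies
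\begin{equation}\label{eq:U}
\|U(t,\tau)\|\le e^{-(t-\tau)/\Lambda},\qquad
\int_\tau^\infty\|U(t,\tau)\varphi\|_1^2\,\dd t\le\Lambda\|\varphi\|^2 .
\end{equation}
The function $\sigma\mapsto U(t,t-\sigma)^\ast\varphi$ solves the homogeneous
equation in the time-reversed medium and obeys the same estimates. Let $z^f$ be the
solution with $z_0=0$ and constant right-hand side $f\in H$. By \eqref{eq:energy},
\begin{equation}\label{eq:zf}
\|z^f_t\|\le\Lambda\|f\|_{-1},\qquad
\int_0^t\|z^f_\tau\|_1^2\,\dd\tau\le\Lambda^2t\,\|f\|_{-1}^2 .
\end{equation}

The solution operator $S:g\mapsto z$ with $z_0=0$ has norm at most $\Lambda$ on
$L^2(0,t;H)$. If the drift is $f$, then the data up to time $t$ are the variables
\[
\int_0^t\langle\varphi,\dd y\rangle=\int_0^t\langle\varphi,z^f\rangle\,\dd\tau
+\gamma^{1/2}\int_0^t\langle S^\ast\varphi,\dd w\rangle
+\rho^{1/2}\int_0^t\langle\varphi,\dd v\rangle,\qquad\varphi\in L^2(0,t;H).
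\]
As in \citet[Lemma 3.2]{PR25}, this formula gives a meaning to
\eqref{eq:SEE}--\eqref{eq:obs} in every dimension. The data are Gaussian with
covariance $\mathcal C=\rho+\gamma SS^\ast$, and
$\rho\le\mathcal C\le\rho+\gamma\Lambda^2$. They are therefore equivalent to
\begin{equation}\label{eq:white}
Y=\mathcal T_tf+\Xi,\qquad\mathcal T_tf:=\mathcal C^{-1/2}z^f,
\end{equation}
with Gaussian white noise $\Xi$. The Fisher information operator
$I_t=\mathcal T_t^\ast\mathcal T_t$ and the law $\mathbb P_f$ of the data satisfy
\begin{equation}\label{eq:info}
I_t[f]\asymp\int_0^t\|z^f_\tau\|^2\,\dd\tau,\qquad
\KL(\mathbb P_f,\mathbb P_0)=\tfrac12I_t[f],
\end{equation}
where $\KL$ is the Kullback--Leibler divergence. For $\beta>0$, the minimax risk in
the medium $a$ is
\[
R_t(a):=\inf_{\hat f}\sup_{\|f\|_\beta\le1}\E_f\|\hat f-f\|^2 ,
\]
with the infimum taken over all estimators based on $a$ and $y_{(0,t]}$.

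For $d=1$ we use the prior of \citet{RR20}, namely ${\rm N}(0,\Sigma_0)$ with
$\Sigma_0e_k=k^{-2\alpha-1}e_k$ and $\alpha>0$. The posterior $\pi_t$ of the drift,
which is the drift marginal of the Kalman--Bucy filter, is Gaussian with covariance
$\Sigma_t=(\Sigma_0^{-1}+I_t)^{-1}$ and mean $\Sigma_t\mathcal T_t^\ast Y$
\citep[Proposition 3.1]{KVZ11}. Following \citet{RR20}, we add up posterior variance,
frequentist variance and squared bias:
\begin{equation}\label{eq:phi}
\phi_t(f)^2:=\E_f\int\|F-f\|^2\,\pi_t(\dd F)
=\tr\Sigma_t+\tr(\Sigma_tI_t\Sigma_t)+\|\Sigma_tI_tf-f\|^2 .
\end{equation}
Markov's inequality gives $\E_f\,\pi_t\{\|F-f\|\ge M_t\phi_t(f)\}\to0$ whenever
$M_t\to\infty$.

The Fourier modes no longer decouple in a variable medium. The next lemma takes the
place of the single-mode slow manifold analysis.

\begin{lemma}\label{lem:step}
For a stepwise medium put $T_n=A_n^{-1}$. Then, for all $f\in H$,
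\[
\sum_{0\le n<\lfloor t\rfloor}\|T_nf\|^2\lesssim I_t[f]
\lesssim\sum_{0\le n<\lceil t\rceil}\|T_nf\|^2 .
\]
\end{lemma}

\begin{proof}
For $n\le\tau\le\tau+\sigma\le n+1$ we have
$z^f_{\tau+\sigma}=e^{-\sigma A_n}z^f_\tau+(1-e^{-\sigma A_n})T_nf$. Hence
$\|z^f_{n+\sigma}\|\le e^{-\sigma/\Lambda}\|z^f_n\|+\|T_nf\|$. Iteration, Young's
convolution inequality and \eqref{eq:info} give the upper bound. Since
$1-e^{-A_n/2}\ge1-e^{-1/(2\Lambda)}$, the same identity gives
$\|T_nf\|^2\lesssim\|z^f_\tau\|^2+\|z^f_{\tau+1/2}\|^2$ for $\tau\in[n,n+1/2]$.
Integrating over these $\tau$ and summing over $n$ proves the lower bound.
\end{proof}

%
\section{Drift estimation in stationary media}\label{sec:stationary}
%

We begin with two standard statistical arguments, stated so that they also apply in
the later sections. In both lemmas the constants in the conclusion depend on those
in the hypothesis, and $K$ is sufficiently large.

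\begin{lemma}\label{lem:lower}
Let $(\mathbb P_f)_{f\in H}$ be any statistical model. Its minimax risk over
$\{\|f\|_\beta\le1\}$ is $\gtrsim K^{-2\beta}$ if there is a subspace $E\subset H_K$
with $\dim E\gtrsim K^d$ such that
\begin{equation}\label{eq:KLcond}
\KL(\mathbb P_f,\mathbb P_0)\lesssim K^{2\beta+d}\|f\|^2
\qquad\text{for all } f\in E \text{ with } \|f\|\le1 .
\end{equation}
In the model \eqref{eq:white}, condition \eqref{eq:KLcond} may be replaced by
$\tr(I_t|_E)\lesssim K^{2\beta+2d}$, where $I_t|_E$ is the restriction of the
quadratic form to $E$.
\end{lemma}

\begin{proof}
For $\delta\le4^{-\beta}$, the ball of radius $r=\delta K^{-\beta}$ in $E$ lies in
$\{\|f\|_\beta\le1\}$. By a volume comparison it contains $2^{\dim E}$ points at
mutual distance at least $r/2$. By Fano's inequality \citep[Chapter 2]{Tsy09}, any
test between them has average error probability at least
\[
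1-\frac{\max_f\KL(\mathbb P_f,\mathbb P_0)+\log2}{\dim E\,\log2}
\ge1-\frac{C\delta^2K^d+\log2}{\dim E\,\log2}.
\]
This exceeds $1/2$ for a small constant $\delta$, so the risk is at least $r^2/32$.
Under the trace condition, at least half of the eigenvalues of $I_t|_E$ are
$\lesssim K^{2\beta+d}$. By \eqref{eq:info}, their eigenvectors span a subspace on
which \eqref{eq:KLcond} holds.
\end{proof}

\begin{lemma}\label{lem:upper}
Suppose that $Y=\mathcal Tf+\Xi$, where $\mathcal T$ is a known bounded operator
from $H$ to a Hilbert space, and that $\E_f\|X\Xi\|^2\lesssim\operatorname{rank}X$
for every contraction $X$ of finite rank and all $\|f\|_\beta\le1$. If
\begin{equation}\label{eq:stab}
\|f\|_{-1}^2\lesssim K^{-2\beta-2-d}\|\mathcal Tf\|^2+K^{-2}\|f\|^2
\qquad\text{for all } f\in H,
\end{equation}
then a linear estimator has risk $\lesssim K^{-2\beta}$ over $\{\|f\|_\beta\le1\}$.
\end{lemma}

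\begin{proof}
Insert \eqref{eq:stab} into
$\|f\|^2\le(\delta K)^2\|f\|_{-1}^2+(\delta K)^{-2\beta}\|f\|_\beta^2$. For a small
constant $\delta$ we obtain
\[
\|f\|^2\le\|K^{-\beta-d/2}\mathcal Tf\|^2+\|CK^{-\beta}A^{\beta/2}f\|^2 .
\]
We now use the factorisation argument of \citet{Dou66}. The map
$(K^{-\beta-d/2}\mathcal Tf,CK^{-\beta}A^{\beta/2}f)\mapsto f$ is a contraction on a
subspace of the product space, and extends to a contraction on the whole space. Thus
there are contractions $X_1,X_2$ with
\[
f=K^{-\beta-d/2}X_1\mathcal Tf+CK^{-\beta}X_2A^{\beta/2}f
\qquad\text{whenever }\|f\|_\beta<\infty .
\]
The estimator $\hat f=K^{-\beta-d/2}P_KX_1Y$ has the error
\[
\hat f-f=K^{-\beta-d/2}P_KX_1\Xi-CK^{-\beta}P_KX_2A^{\beta/2}f-(1-P_K)f ,
\]
and each of the three terms has mean square $\lesssim K^{-2\beta}$.
\end{proof}

The regularity of the medium enters through a commutator. Fix a smooth function
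$\chi$ with values in $[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$,
and put $M=\chi(A^{1/2}/K)$. Then $M$ vanishes on $H_K$, and
\begin{equation}\label{eq:comm}
\|(1-M)z\|\le K^{-1}\|z\|_1,\qquad\|(MA_t-A_tM)z\|_{-1}\lesssim K^{-s}\|z\|_1 .
\end{equation}
To see the second bound, extend all functions periodically to $\mathbb R^d$. For
$d=1$ we first reflect $z$ oddly and $a_t$ evenly, which preserves the H\"older
condition. Then $M$ is convolution with $K^d\check\chi(K\,\cdot)$ for an even
Schwartz function $\check\chi$, and the norm in question is at most the $L^2(\Omega)$
norm of
\[
x\mapsto\int_{\mathbb R^d}K^d\check\chi(Kx')\,\bigl(a_t(x-x')-a_t(x)\bigr)\,
\nabla z(x-x')\,\dd x' .
\]
The bound follows from $\int K^d|\check\chi(Kx')|\,|x'|^s\,\dd x'\lesssim K^{-s}$.

It takes no extra work to treat finitely many profiles at once. For
$m\in\{1,2,\dots,\infty\}$ and $K\ge1$ define the \emph{gain factor}
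\begin{equation}\label{eq:gain}
\Gamma_m(K):=1+K^{-2s}\,G\bigl(\min\{m,K^d\}\bigr),\qquad
G(x):=\begin{cases}x&\text{if } d=1,\\1+\log x&\text{if } d=2,\\1&\text{if } d\ge3.\end{cases}
\end{equation}

\begin{lemma}\label{lem:finite}
Let $a\in\mathcal A_{s,m}$ with $m<\infty$, let $t\ge1$, and let $K$ be large. There
is a subspace $E\subset H_K$ with $\dim E\ge\frac12\dim H_K$ and
$\tr(I_t|_E)\lesssim tK^{d-4}\Gamma_m(K)$.
\end{lemma}

\begin{proof}
Let $f\in H_K$ and $z=T_nf$, so that $\|z\|_1\lesssim K^{-1}\|f\|$. Since $Mf=0$, we
have $A_nMz=(A_nM-MA_n)z$. Hence \eqref{eq:comm} gives
\[
\|(1-M)T_nf\|\lesssim K^{-2}\|f\|,\qquad
|\langle MT_nf,e_j\rangle|\le\lambda_j^{-1/2}\|MT_nf\|_1
\lesssim\lambda_j^{-1/2}K^{-1-s}\|f\| .
\]
Put $J=\lfloor\dim H_K/(2m)\rfloor$. Let $E$ consist of the $f\in H_K$ with
$\langle MT_nf,e_j\rangle=0$ for all $n$ and all $j\le J$. These are at most $mJ$
linear conditions. The range of $M$ lies in that of $P_{2K}$, so
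\[
\|T_n|_E\|_\HS^2\lesssim K^{d-4}+K^{-2-2s}\sum_{J<j\le CK^d}j^{-2/d}.
\]
Because $J+1\gtrsim K^d/\min\{m,K^d\}$, the last sum is
$\lesssim K^{d-2}G(\min\{m,K^d\})$. Now apply Lemma~\ref{lem:step}.
\end{proof}

\begin{theorem}\label{thm:stationary}
For every time-independent measurable medium with values in
$[\Lambda^{-1},\Lambda]$ and all sufficiently large $t$,
\[
R_t(a)\asymp t^{-2\beta/(2\beta+4+d)} .
\]
\end{theorem}

\begin{proof}
Let $K^{2\beta+4+d}=t$. The lower bound follows from Lemma~\ref{lem:lower} and
Lemma~\ref{lem:finite} with $s=0$ and $m=1$. For the upper bound,
$A_0\le\Lambda A$ implies
\begin{equation}\label{eq:coercive}
\|f\|_{-1}^2\le\Lambda\langle f,T_0f\rangle
\le\Lambda\bigl(K^2\|T_0f\|^2+K^{-2}\|f\|^2\bigr).
\end{equation}
By Lemma~\ref{lem:step} we have $\|T_0f\|^2\lesssim t^{-1}\|\mathcal T_tf\|^2$. So
\eqref{eq:stab} holds and Lemma~\ref{lem:upper} applies.
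\end{proof}

%
\section{Drift estimation in time-dependent media}\label{sec:dynamic}
%

We first exhibit a medium in which the posterior contracts faster than
Theorem~\ref{thm:stationary} would allow. We then bound the information that any
medium can provide, and show that the bounds are attained in all regimes.

\subsection{A medium with faster posterior contraction}\label{sec:example}

In this subsection $d=1$ and $0<s\le1/2$. Consider the random Weierstrass function
\[
b(x)=\sum_{l\ge0}2^{-ls}\eta_l\cos(\xi_lx),
\]
where $\eta_l$ is uniform on $\{-1,1\}$, $\xi_l$ is uniform on
$\{2^l,\dots,2^{l+1}-1\}$, and all these variables are independent. Every
realisation satisfies $|b|\le C$ and
\[
|b(x)-b(x')|\le\sum_{l\ge0}2^{-ls}\min\{2,2^{l+1}|x-x'|\}\le C|x-x'|^s .
\]
With independent copies $b_0,b_1,\dots$ of $b$ we set
\begin{equation}\label{eq:medium}
a_t(x)=\frac1{1+\epsilon b_n(x)}\qquad\text{for } t\in[n,n+1).
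\end{equation}
We fix any $\epsilon>0$ small enough that all realisations lie in
$\mathcal A_{s,\infty}$. Constants in this subsection may depend on $\epsilon$. The
medium is drawn beforehand, and the filter is given its realisation.

\begin{lemma}\label{lem:average}
For all $f\in H$ it holds that $\E\|T_0f\|^2\asymp\|f\|_{-3/2-s}^2$.
\end{lemma}

\begin{proof}
Write $b=b_0$ and $c_k(x)=\sqrt{2/\pi}\cos(kx)$. Let
$g=(A^{-1}f)'=\sum_{k\ge1}g_kc_k$, where $g_k=\langle f,e_k\rangle/k$, and put
$g_0=0$ and $g_{-k}=g_k$. Then
\[
Z:=\|f\|_{-3/2-s}^2=\sum_{k\ge1}k^{-1-2s}g_k^2 .
\]
The function $z=T_0f$ satisfies $z'=(1+\epsilon b)(g-\kappa)$ for a constant
$\kappa$. Since $z'$, $b$ and $g$ have integral zero,
$\kappa=\epsilon\langle b,g\rangle/\pi$. In the decomposition
$z'=(g-\epsilon\kappa b)+(\epsilon bg-\kappa)$, the first term is even in $b$ and
the second is odd. The law of $b$ is symmetric and
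$\langle z,e_j\rangle=\langle z',c_j\rangle/j$, so
\begin{equation}\label{eq:evenodd}
\E\|z\|^2=\sum_{j\ge1}j^{-2}\,\E\langle g-\epsilon\kappa b,c_j\rangle^2
+\epsilon^2\sum_{j\ge1}j^{-2}\,\E\langle b,gc_j\rangle^2 .
\end{equation}
By construction,
$\E\langle b,\varphi\rangle^2\asymp\sum_{k\ge1}k^{-1-2s}\langle\varphi,c_k\rangle^2$
for every $\varphi\in H$. In particular $\E\kappa^2\lesssim Z$. As $s\le1/2$, the
first sum in \eqref{eq:evenodd} is $\lesssim Z$. The second sum is comparable to
\[
X:=\sum_{j,k\ge1}j^{-2}k^{-1-2s}x_{j,k}^2,\qquad
x_{j,k}:=\sqrt{2\pi}\,\langle gc_j,c_k\rangle=g_{k+j}+g_{k-j}.
\]
It remains to show that $X\asymp Z$. If $k+j=n$ or $|k-j|=n$, then
$\max\{j,k\}\ge n/2$, and each of $j,k$ determines the other up to three choices.
Hence
\[
X\lesssim\sum_{n\ge1}g_n^2\Bigl(n^{-1-2s}\sum_jj^{-2}+n^{-2}\sum_kk^{-1-2s}\Bigr)\lesssim Z .
\]
The bound $Z\lesssim X$ follows from the identities
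\[
2g_k=x_{1,k+1}+x_{1,k-1}-x_{2,k}\quad(k\ge2),\qquad g_1=x_{1,2}-g_3 .\qedhere
\]
\end{proof}

Each operator $T_n$ has singular values of order $k^{-2}$. The lemma says that, on
average, their outputs are as large as those of one operator with singular values
$k^{-3/2-s}$.

\begin{theorem}\label{thm:posterior}
Let $d=1$ and $0<s\le1/2$. For almost every realisation of the medium
\eqref{eq:medium} and all $\alpha,\beta>0$, $\gamma\ge0$ and $\rho>0$, the posterior
contraction rate \eqref{eq:phi} satisfies
\[
\sup_{\|f\|_\beta\le1}\phi_t(f)^2\asymp t^{-2\min\{\alpha,\beta\}/(2\alpha+4+2s)}
\qquad\text{as } t\to\infty .
\]
\end{theorem}

\begin{proof}
The operators $T_nA^{1/2}=A^{-1/2}(A^{1/2}T_nA^{1/2})$ have Hilbert--Schmidt norm at
most $\Lambda\|A^{-1/2}\|_\HS<\infty$. So $X_n=(T_nA^{1/2})^\ast(T_nA^{1/2})$ are
bounded i.i.d.\ elements of the space of Hilbert--Schmidt operators. The variable
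$\|\sum_{n<N}(X_n-\E X_n)\|_\HS$ has mean $\lesssim N^{1/2}$. By the bounded
differences inequality \citep{McD89}, it exceeds $N^{11/20}$ with probability at
most $\exp(-cN^{1/10})$ for large $N$. By the Borel--Cantelli lemma and
Lemmas~\ref{lem:step} and~\ref{lem:average}, almost surely, for all large $t$ and
all $f\in H$,
\begin{equation}\label{eq:conc}
ct\|f\|_{-3/2-s}^2-Ct^{11/20}\|f\|_{-1}^2\le I_t[f]
\le Ct\|f\|_{-3/2-s}^2+Ct^{11/20}\|f\|_{-1}^2 .
\end{equation}

Put $K=t^{1/(2\alpha+4+2s)}$, and let $D$ be the diagonal operator with entries
$D_k=k^{2\alpha+1}+tk^{-3-2s}$. Considering $k\le K$ and $k>K$ separately gives
\[
D_k\ge K^{2\alpha+1},\qquad k^2D_k\ge K^{2\alpha+3}\ge t^{3/5}.
\]
The error terms in \eqref{eq:conc} are thus at most $Ct^{-1/20}D[f]$. For large $t$
we obtain $cD\le\Sigma_t^{-1}\le CD$, and hence
$C^{-1}D^{-1}\le\Sigma_t\le c^{-1}D^{-1}$. Together with $I_t\le\Sigma_t^{-1}$ this
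yields
\begin{equation}\label{eq:var}
\tr(\Sigma_tI_t\Sigma_t)\le\tr\Sigma_t\asymp\sum_{k\ge1}D_k^{-1}\asymp K^{-2\alpha}.
\end{equation}

For the bias, let $\|f\|_\beta\le1$ and $\nu=\min\{\alpha,\beta\}$. The function
$\tilde f=\Sigma_tI_tf$ minimises
$\Phi(\varphi)=\|\varphi\|_{\alpha+1/2}^2+I_t[\varphi-f]$, and
$\Phi(\varphi)-\Phi(\tilde f)=\Sigma_t^{-1}[\varphi-\tilde f]$. We take
$\varphi=P_Kf$ and use \eqref{eq:conc} to find
\begin{align*}
K^{2\alpha+1}\|P_Kf-\tilde f\|^2\lesssim\Phi(P_Kf)
&\lesssim\bigl(K^{2\alpha+1}+tK^{-3-2s}+t^{11/20}K^{-2}\bigr)K^{-2\nu}\\
&\lesssim K^{2\alpha+1-2\nu}.
\end{align*}
Since $\|f-P_Kf\|\le K^{-\nu}$, the squared bias is $\lesssim K^{-2\nu}$.
Conversely, for $k=\lceil K\rceil$ and $f=k^{-\beta}e_k$ we have
$f-\tilde f=\Sigma_t\Sigma_0^{-1}f$ and $D_k\le2k^{2\alpha+1}$, so that
\[
\langle f-\tilde f,e_k\rangle=k^{2\alpha+1-\beta}\,\Sigma_t[e_k]\gtrsim K^{-\beta}.
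\]
These two bias bounds and \eqref{eq:var} prove the theorem.
\end{proof}

\begin{remark}
The gain does not come from a failure of scale separation. By Lemma~\ref{lem:step},
holding each profile for any fixed number of time units changes only the constants.
For $a\equiv1$, the same proof with $D_k=k^{2\alpha+1}+tk^{-4}$ recovers
\eqref{eq:RR} without a slow manifold approximation.
\end{remark}

\subsection{An information bound for arbitrary time dependence}\label{sec:bound}

In a rapidly changing medium the state is never close to equilibrium, and
Lemma~\ref{lem:step} is not available. We show that the bound of
Lemma~\ref{lem:finite} nevertheless persists. We set $a_t=1$ for $t<0$ and use the
estimate
\begin{equation}\label{eq:nash}
\|U(\tau+h,\tau)\|_\HS^2\lesssim h^{-d/2}e^{-ch},\qquad h>0,
\end{equation}
which is proved in the Appendix.

\begin{lemma}\label{lem:general}
For every $a\in\mathcal A_{s,\infty}$, all $t\ge1$ and all large $K$,
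\[
\tr(I_t|_{H_K})\lesssim tK^{d-4}\Gamma_\infty(K).
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $H_K$. By \eqref{eq:info} we must bound
\[
\int_0^t\|Z_\tau\|_\HS^2\,\dd\tau,\qquad
Z_\tau:=\int_0^\tau U(\tau,\tau-\sigma)\Pi\,\dd\sigma .
\]

\emph{Step 1: dyadic time lags.} Fix $\tau$ and $h>0$. The function
$\psi_\sigma=U(\tau,\tau-\sigma)^\ast e_j$ solves
$\partial_\sigma\psi+A_{\tau-\sigma}\psi=0$, and so
$\int_{h/2}^\infty\|\psi_\sigma\|_1^2\,\dd\sigma\lesssim\|\psi_{h/2}\|^2$. In
particular, there is $\sigma_0\in[h/2,h]$ with
$\|\psi_{\sigma_0}\|_1^2\lesssim h^{-1}\|\psi_{h/2}\|^2$. The high-frequency part
$q=(1-M)\psi$ solves
\[
\partial_\sigma q+A_{\tau-\sigma}q=(MA_{\tau-\sigma}-A_{\tau-\sigma}M)\psi .
\]
We integrate \eqref{eq:energy} from $\sigma_0$ to $2h$ and use both parts of
\eqref{eq:comm} to obtain
\[
\int_h^{2h}\|q_\sigma\|_1^2\,\dd\sigma
\lesssim\bigl(h^{-1}K^{-2}+K^{-2s}\bigr)\|\psi_{h/2}\|^2 .
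\]
Moreover $\|\Pi\psi_\sigma\|=\|\Pi q_\sigma\|\le K^{-1}\|q_\sigma\|_1$. Summation
over $j$, \eqref{eq:nash} and the Cauchy--Schwarz inequality give
\[
\int_h^{2h}\|U(\tau,\tau-\sigma)\Pi\|_\HS\,\dd\sigma
\lesssim\bigl(K^{-2}+K^{-1-s}h^{1/2}\bigr)h^{-d/4}e^{-ch}.
\]
The lags $\sigma\le K^{-2}$ contribute at most
$K^{-2}\|\Pi\|_\HS\lesssim K^{d/2-2}$. Adding the contributions of $h=2^iK^{-2}$,
$i\ge0$, we find
\[
\|Z_\tau\|_\HS\lesssim K^{d/2-2}+K^{-1-s}\cdot
\begin{cases}1&\text{if } d=1,\\\log K&\text{if } d=2,\\K^{d/2-1}&\text{if } d\ge3.\end{cases}
\]
Squaring proves the lemma unless $d=2$ and $s=0$. In that case we have obtained
$\log^2K$ in place of $\log K$.

\emph{Step 2: the case $d=2$, $s=0$.} We use orthogonality in space. By
\eqref{eq:zf}, each unit vector $f\in H_K$ satisfies
$\int_0^t\|(1-P_K)z^f_\tau\|^2\,\dd\tau\lesssim tK^{-4}$. So $(1-P_K)Z_\tau$
contributes $\lesssim tK^{-2}$. Since $P_1=0$, the remaining frequencies are covered
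by the $O(\log K)$ mutually orthogonal projections $Q_R=P_{2R}-P_R$ with
$R=1,2,4,\dots$ and $R\le K$. It therefore suffices to prove
\begin{equation}\label{eq:block}
\int_0^t\|Q_RZ_\tau\|_\HS^2\,\dd\tau\lesssim tK^{-2}.
\end{equation}
The part of $Z_\tau$ with $\sigma\le R^{-2}$ maps $f$ to a solution that started from
zero at most $R^{-2}$ time units earlier. By \eqref{eq:energy}, its operator norm is
$\lesssim(RK)^{-1}$. As $Q_R$ has rank $\lesssim R^2$, we get
\begin{equation}\label{eq:split}
\|Q_RZ_\tau\|_\HS\lesssim K^{-1}+R^{-1}\sum_{h=2^iR^{-2},\ i\ge0}V_h(\tau),
\end{equation}
where
\[
V_h(\tau):=\int_h^{2h}\|A^{1/2}U(\tau,\tau-\sigma)\Pi\|_\HS\,\dd\sigma .
\]
Fix $\tau_0$ and put $\tau_1=\tau_0-h/2$. If $\tau\in[\tau_0,\tau_0+h/2]$ and
$\sigma\ge h$, then $\tau'=\tau-\sigma\le\tau_1$ and
$U(\tau,\tau')=U(\tau,\tau_0)U(\tau_0,\tau_1)U(\tau_1,\tau')$. We apply \eqref{eq:U}
to the first factor, and its time-reversed form to the adjoint of the last factor.
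With $\|\Pi A^{-1/2}\|\le K^{-1}$ and \eqref{eq:nash} this gives
\begin{align*}
\int_{\tau_0}^{\tau_0+h/2}V_h(\tau)^2\,\dd\tau
&\le h\int_{-\infty}^{\tau_1}\int_{\tau_0}^\infty
\|A^{1/2}U(\tau,\tau')\Pi\|_\HS^2\,\dd\tau\,\dd\tau'\\
&\lesssim hK^{-2}\|U(\tau_0,\tau_1)\|_\HS^2\lesssim K^{-2}e^{-ch}.
\end{align*}
At most $1+2t/h$ such intervals cover $[0,t]$, so
$\|V_h\|_{L^2(0,t)}\lesssim K^{-1}(t/h)^{1/2}$. Inserting this into \eqref{eq:split}
and summing the geometric series proves \eqref{eq:block}.
\end{proof}

\subsection{Modulation by plane waves}\label{sec:waves}

The medium \eqref{eq:medium} does not cover $s=0$, $d=2$, or a limited number of
profiles. For these cases we use plane waves whose frequencies lie on a coarse
lattice. Let $d\in\{1,2\}$. For positive integers $h$ and $N$ put
$\mathcal L=\{\xi\in h\mathbb Z^d:|\xi|\le2Nh\}$ and
\begin{equation}\label{eq:waves}
a_{\xi,\theta}(x)=1+\epsilon\cos(2\xi\cdot x+\theta),\qquad
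\xi\in\mathcal L,\quad\theta\in\{0,\tfrac\pi2,\pi,\tfrac{3\pi}2\}.
\end{equation}
This is a list of $4|\mathcal L|\le100N^d$ profiles. Let $T_{\xi,\theta}$ be the
inverse of $-\nabla\cdot(a_{\xi,\theta}\nabla\,\cdot\,)$.

\begin{lemma}\label{lem:waves}
There are absolute constants $\epsilon_0,N_0,C>0$ such that, for
$0<\epsilon\le\epsilon_0$, $N\ge N_0$, $h\ge1$ and $f\in H$,
\[
\|f\|_{-1}^2\le\frac{C(Nh)^2}{\epsilon^2G(N^d)}\cdot\frac1{4|\mathcal L|}
\sum_{\xi,\theta}\|T_{\xi,\theta}f\|^2+\frac C{(Nh)^2}\|f\|^2 .
\]
\end{lemma}

\begin{proof}
A hat denotes coefficients in the orthonormal basis $\pi^{-d/2}e^{2\ii k\cdot x}$,
$k\in\mathbb Z^d$. The functions $z=T_{\xi,\theta}f$ and $z^0=A^{-1}f$ are periodic
$H^1$ functions, and
\[
\int_\Omega a_{\xi,\theta}\nabla z\cdot\nabla\varphi
=\int_\Omega\nabla z^0\cdot\nabla\varphi
\]
for every periodic $H^1$ function $\varphi$. This is also true for $d=1$, because
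$\varphi$ differs by a constant from a function vanishing at both end points.

Put $p(k)=2|k|\hat z(k)$ and $p^0(k)=2|k|\hat z^0(k)$, so that
$\|p^0\|_{\ell^2}=\|f\|_{-1}$. Let $\omega(j,k)=j\cdot k/(|j||k|)$, with the value
zero if $j$ or $k$ vanishes. Testing with the basis functions gives
\[
p+\frac\epsilon2\bigl(e^{\ii\theta}W_\xi+e^{-\ii\theta}W_{-\xi}\bigr)p=p^0,\qquad
(W_\xi p)(j):=\omega(j,j-\xi)\,p(j-\xi).
\]
We expand $p=p_{\xi,\theta}$ in a Neumann series. The term of order $n$ is
$(-\epsilon/2)^n$ times a sum of $2^n$ weighted shifts of $p^0$. Each is a shift by
some $l\xi$ with $|l|\le n$ and $l\equiv n\pmod2$, has weights bounded by one, and
carries the factor $e^{\ii l\theta}$. Averaging against $e^{-\ii\theta}$ over the
four phases retains only the shifts with $l\equiv1\pmod4$. Hence
\begin{equation}\label{eq:phase}
\frac14\sum_\theta e^{-\ii\theta}p_{\xi,\theta}(j)
=-\frac\epsilon2\,\omega(j,j-\xi)\,p^0(j-\xi)+r_\xi(j),
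\end{equation}
where
\[
|r_\xi(j)|\le\sum_{n\ge3}\epsilon^n\sum_{0<|l|\le n}|p^0(j-l\xi)| .
\]
It is essential that $l=0$ does not occur here.

We measure the terms of \eqref{eq:phase} in the seminorm
\[
\mathcal N(q)^2=\sum_{\xi\in\mathcal L}\ \sum_{h\le|j|\le Nh}|j|^{-2}|q_\xi(j)|^2 .
\]
For the left-hand side, $\mathcal N^2\le\sum_{\xi,\theta}\|T_{\xi,\theta}f\|^2$. Let
$\ell_N=1$ if $d=1$ and $\ell_N=\log N$ if $d=2$. For $k\in\mathbb Z^d$ let
$\mathcal J_k=\{j\in k+h\mathbb Z^d:h\le|j|\le Nh\}$. Then, for $k\ne0$ and
$N\ge N_0$,
\begin{equation}\label{eq:lattice}
ch^{-2}\ell_N\le\sum_{j\in\mathcal J_k}|j|^{-2}\omega(j,k)^2
\le\sum_{j\in\mathcal J_k}|j|^{-2}\le Ch^{-2}\ell_N .
\end{equation}
Indeed, a shell $R\le|j|<2R$ with $R\ge h$ contains at most $C(R/h)^d$ points of
$k+h\mathbb Z^d$. Once $R/h$ exceeds an absolute constant, at least $c(R/h)^d$ of
them lie in the cone $\omega(j,k)\ge1/2$. Summing over dyadic shells gives
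\eqref{eq:lattice}.

For $l\ne0$, the map $\xi\mapsto k+l\xi$ is injective with values in
$k+h\mathbb Z^d$. So the array $p^0(j-l\xi)$ has
$\mathcal N^2\le Ch^{-2}\ell_N\|f\|_{-1}^2$, and consequently
$\mathcal N(r)^2\le C\epsilon^6h^{-2}\ell_N\|f\|_{-1}^2$ for $\epsilon\le1/2$. If
$|k|\le Nh$, then every $j\in\mathcal J_k$ has the form $k+\xi$ with
$\xi\in\mathcal L$. The lower bound in \eqref{eq:lattice} therefore applies to the
leading term of \eqref{eq:phase}, and we conclude that
\begin{equation}\label{eq:low}
\sum_{|k|\le Nh}|p^0(k)|^2\le\frac{Ch^2}{\epsilon^2\ell_N}
\sum_{\xi,\theta}\|T_{\xi,\theta}f\|^2+C\epsilon^4\|f\|_{-1}^2 .
\end{equation}

The remaining frequencies satisfy
\begin{equation}\label{eq:high}
\sum_{|k|>Nh}|p^0(k)|^2\le\tfrac14\|f\|_{-1}^2+C(Nh)^{-2}\|f\|^2 .
\end{equation}
For $d=2$ this is immediate. For $d=1$ let $g=(z^0)'$, so that $g'=-f$. Integration
by parts gives $|p^0(k)|=|\hat g(k)|\le C(|\hat f(k)|+\sup|g|)/|k|$. Since $g$ has a
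zero, $\sup|g|^2\le2\|f\|_{-1}\|f\|$. The sum in \eqref{eq:high} is thus at most
$C(Nh)^{-2}\|f\|^2+C(Nh)^{-1}\|f\|_{-1}\|f\|$, and Young's inequality gives
\eqref{eq:high}.

We add \eqref{eq:low} and \eqref{eq:high} and choose $\epsilon_0$ so small that the
multiples of $\|f\|_{-1}^2$ can be absorbed on the left. The lemma follows because
$|\mathcal L|h^2/\ell_N\le C(Nh)^2/G(N^d)$.
\end{proof}

\subsection{Optimal rates for the stochastic heat equation}

The function $\Gamma_m(K)/K^2$ is continuous and non-increasing on $[1,\infty)$, and
$\Gamma_m(1)=2$. For $t\ge1$ the equation
\begin{equation}\label{eq:Kt}
K^{2\beta+4+d}=t\,\Gamma_m(K)
\end{equation}
therefore has a unique solution $K_{t,m}\ge1$. It satisfies
$K_{t,m}\ge t^{1/(2\beta+4+d)}$.

\begin{theorem}\label{thm:minimax}
Let $d\ge1$, $s\in[0,1]$, $\beta>0$, $\gamma\ge0$ and $\rho>0$. For all sufficiently
large $t$, and uniformly in $m\in\{1,2,\dots,\infty\}$,
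\[
\inf_{a\in\mathcal A_{s,m}}R_t(a)\asymp K_{t,m}^{-2\beta}.
\]
For $m=\infty$ this is the rate \eqref{eq:table}. For $d=1$ and $s=0$ it is
\[
\max\bigl\{(mt)^{-2\beta/(2\beta+5)},\ t^{-2\beta/(2\beta+4)}\bigr\}.
\]
\end{theorem}

\begin{proof}
Write $K=K_{t,m}$. By \eqref{eq:Kt} we have $tK^{d-4}\Gamma_m(K)=K^{2\beta+2d}$. The
lower bound thus follows from Lemma~\ref{lem:lower}, combined with
Lemma~\ref{lem:finite} if $m<\infty$ and with Lemma~\ref{lem:general} if $m=\infty$.

For the upper bound let $\Gamma_\ast>2$ be a large constant. If
$\Gamma_m(K)\le\Gamma_\ast$, we take $a\equiv1$ and apply
Theorem~\ref{thm:stationary}. Otherwise $d\le2$, and $m'=\min\{m,K^d\}$ is so large
that $N=\lfloor(m'/100)^{1/d}\rfloor\ge N_0$. Put $h=\lceil K/N\rceil$ and
$\epsilon=cK^{-s}$. Then $K\le Nh\le2K$ and $G(N^d)\asymp G(m')$. The profiles
\eqref{eq:waves} satisfy
\[
|a_{\xi,\theta}(x)-a_{\xi,\theta}(x')|\le\epsilon\min\{2,8K|x-x'|\}\le8c|x-x'|^s .
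\]
So they obey Assumption~\ref{ass:medium}, and $\epsilon\le\epsilon_0$, if $c$ is
small. The list has at most $m'$ entries, and $m'\le K^d\le t/2$ for large $t$. Let
$a\in\mathcal A_{s,m}$ cycle through it, spending one unit of time on each entry.
Lemmas~\ref{lem:step} and~\ref{lem:waves}, together with
$\epsilon^2G(m')\asymp\Gamma_m(K)$, give
\[
\|f\|_{-1}^2\lesssim\frac{K^2}{t\,\Gamma_m(K)}\,I_t[f]+K^{-2}\|f\|^2 .
\]
By \eqref{eq:Kt} this is \eqref{eq:stab}, and Lemma~\ref{lem:upper} completes the
proof of the upper bound. The explicit rates follow by solving \eqref{eq:Kt}.
\end{proof}

\begin{remark}
The medium in this proof depends on $t$ and $\beta$. For $d=1$, $0<s\le1/2$ and
$m=\infty$ this dependence can be avoided. By Theorem~\ref{thm:posterior}, a single
realisation of \eqref{eq:medium} attains the optimal rate for every $\beta$ and all
large $t$, and the Kalman--Bucy mean with $\alpha=\beta$ is a rate-optimal estimator.
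\end{remark}

%
\section{Drift estimation in unobserved media}\label{sec:hidden}
%

We now regard the fluctuations of the medium as the model error, in place of the
additive noise.

\begin{assumption}\label{ass:hidden}
We have $\gamma=0$. The medium is stepwise, and its profiles are i.i.d., independent
of $v$, and take values in $[\Lambda^{-1},\Lambda]$. Their law is known, but only
$y_{(0,t]}$ is observed.
\end{assumption}

In this section $\mathbb P_f$ and all expectations include the average over the
medium, and $R_t^{\rm hid}$ denotes the resulting minimax risk over
$\{\|f\|_\beta\le1\}$. The data are in general no longer Gaussian.

The state is $u=z^f$, so $\|u_\tau\|\le B:=\Lambda\|f\|_{-1}$. For $r\le\tau$ put
$u_{\tau,r}=U(\tau,r+1)u_{r+1}$ if $\tau\ge r+1$, and $u_{\tau,r}=u_\tau$ otherwise.
The difference $u_\tau-u_{\tau,r}$ depends only on the medium after time $r+1$. Thus
\begin{equation}\label{eq:decouple}
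u_\tau-u_{\tau,r}\ \text{ is independent of }\ (a_{[0,r]},v),\qquad
\|u_{\tau,r}\|\lesssim Be^{-(\tau-r)/\Lambda}.
\end{equation}
We extend the i.i.d.\ sequence of profiles to negative times and define
\[
\bar u_\tau=\int_{-\infty}^\tau U(\tau,\tau')f\,\dd\tau',\qquad\mu_\tau=\E\bar u_\tau .
\]
The law of $\bar u_\tau$ is $1$-periodic in $\tau$, and $\mu_\tau$ is linear in $f$.
By \eqref{eq:U} and \eqref{eq:zf},
\begin{equation}\label{eq:relax}
\|\bar u_\tau\|\le B,\qquad\|\E u_\tau-\mu_\tau\|\le Be^{-\tau/\Lambda}\quad(\tau\ge0).
\end{equation}

\begin{lemma}\label{lem:KL}
For $t\ge1$ it holds that
\[
\KL(\mathbb P_f,\mathbb P_0)\lesssim t\int_0^1\|\mu_\tau\|^2\,\dd\tau+B^2+tB^4 .
\]
\end{lemma}

\begin{proof}
The divergence is the increasing limit, as $R\to\infty$, of the divergences for the
projected data $P_Ry$. We bound these uniformly in $R$ and omit $P_R$ from the
notation. Let $\mathcal Y_r$ be the filtration of the data and
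$\hat u_\tau=\E[u_\tau|\mathcal Y_\tau]$. We use two facts about a bounded signal
observed in independent white noise \citep[Chapters 7 and 8]{LS01}. First, since
$\mathbb P_0$ is the law of $\rho^{1/2}v$,
\[
\KL(\mathbb P_f,\mathbb P_0)=\frac1{2\rho}\int_0^t\E\|\hat u_\tau\|^2\,\dd\tau .
\]
Second, for fixed $\tau$ the martingale $r\mapsto\E[u_\tau|\mathcal Y_r]$ has the
differential $\rho^{-1/2}\Cov(u_\tau,u_r|\mathcal Y_r)\,\dd\tilde v_r$, where the
innovation $\tilde v$ is a standard Brownian motion. It\^o's isometry then gives
\[
\E\|\hat u_\tau\|^2=\|\E u_\tau\|^2
+\rho^{-1}\int_0^\tau\E\|\Cov(u_\tau,u_r|\mathcal Y_r)\|_\HS^2\,\dd r .
\]
By \eqref{eq:decouple}, the conditional covariance equals
$\Cov(u_{\tau,r},u_r|\mathcal Y_r)$, whose Hilbert--Schmidt norm is
$\lesssim B^2e^{-(\tau-r)/\Lambda}$. The last integral is therefore $\lesssim B^4$,
and \eqref{eq:relax} bounds the term $\|\E u_\tau\|^2$.
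\end{proof}

\begin{lemma}\label{lem:mean}
For large $K$ there is a subspace $E\subset H_K$ with $\dim E\ge\frac12\dim H_K$ on
which $\int_0^1\|\mu_\tau\|^2\,\dd\tau\lesssim K^{-4}\|f\|^2$.
\end{lemma}

\begin{proof}
For $\tau\in[0,1]$ and every integer $n$,
\[
\bar u_{n+\tau}=T_nf+e^{-\tau A_n}(\bar u_n-T_nf).
\]
Here $\|T_nf\|_1\le B$, and the norm $\|\cdot\|_1$ is equivalent to
$\|A_n^{1/2}\cdot\|$. The case $n=-1$, $\tau=1$ and \eqref{eq:relax} show that
$\|\bar u_0\|_1\lesssim B$. The case $n=0$ and the spectral theorem then give
$\|\tau^i\partial_\tau^i\mu_\tau\|_1\lesssim B$ for $i=0,1,2$ and $0<\tau<1$.

It follows that $\zeta(\sigma)=\sigma^2\mu_{\sigma^5}$ and its first two derivatives
have $\|\cdot\|_1$-norm $\lesssim B$ on $(0,1)$. After two integrations by parts,
the coefficients $\zeta_n=\int_0^1\zeta(\sigma)\cos(n\pi\sigma)\,\dd\sigma$ satisfy
$\|\zeta_n\|_1\lesssim(1+n)^{-2}B$ for $n\ge0$. They depend linearly on $f$. Put
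$K_n=\delta K(1+n)^{-5/4}$, and let $E$ consist of the $f\in H_K$ with
$P_{K_n}\zeta_n=0$ for all $n$. The number of conditions is
$\lesssim\sum_nK_n^d\lesssim\delta^dK^d$, which is at most $\frac12\dim H_K$ for a
small constant $\delta$. For $f\in E$,
\[
\int_0^1\|\mu_\tau\|^2\,\dd\tau=5\int_0^1\|\zeta(\sigma)\|^2\,\dd\sigma
\lesssim\sum_{n\ge0}K_n^{-2}\|\zeta_n\|_1^2\lesssim K^{-2}B^2\lesssim K^{-4}\|f\|^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:hidden}
Under Assumption~\ref{ass:hidden}, for every $d\ge1$ and $\beta>0$ and all
sufficiently large $t$,
\[
R_t^{\rm hid}\asymp t^{-2\beta/(2\beta+4+d)},
\]
uniformly in the law of the profiles.
\end{theorem}

\begin{proof}
Let $K^{2\beta+4+d}=t$. For $f$ in the subspace of Lemma~\ref{lem:mean} with
$\|f\|\le1$, we have $B\lesssim K^{-1}\|f\|$. Lemma~\ref{lem:KL} then gives
$\KL(\mathbb P_f,\mathbb P_0)\lesssim tK^{-4}\|f\|^2$. This is \eqref{eq:KLcond},
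and the lower bound follows from Lemma~\ref{lem:lower}.

For the upper bound we use the known operator $\bar Tf=\int_0^1\mu_\tau\,\dd\tau$.
Since $\bar u_0$ and $\bar u_1$ have the same law, the equation for $\bar u$ and its
energy identity yield
\[
f=\E\int_0^1A_0\bar u_\tau\,\dd\tau,\qquad
\langle f,\bar Tf\rangle=\E\int_0^1A_0[\bar u_\tau]\,\dd\tau .
\]
As $\|A_0z\|_{-1}^2\le\Lambda A_0[z]$, Jensen's inequality gives
$\|f\|_{-1}^2\le\Lambda\langle f,\bar Tf\rangle$. Put $N=\lfloor t\rfloor$. As in
\eqref{eq:coercive}, the operator $\mathcal T=N^{1/2}\bar T$ satisfies
\eqref{eq:stab}. Moreover,
\[
N^{-1/2}y_N=\mathcal Tf+(\rho/N)^{1/2}v_N+N^{-1/2}\int_0^N(u_\tau-\mu_\tau)\,\dd\tau .
\]
The second term is $\rho^{1/2}$ times a white noise. By \eqref{eq:decouple} we have
$|\tr\Cov(u_\tau,u_r)|\lesssim B^2e^{-|\tau-r|/\Lambda}$. Together with
\eqref{eq:relax}, this shows that the third term has mean square $\lesssim B^2$,
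which is bounded for $\|f\|_\beta\le1$. Lemma~\ref{lem:upper} applies and gives the
upper bound.
\end{proof}

\begin{remark}
Take $d=1$, $\gamma=0$ and the medium \eqref{eq:medium} with $s<1/2$. An observer
who sees the medium attains the error $t^{-\beta/(2\beta+4+2s)}$ by
Theorem~\ref{thm:posterior}. With the same measurements $y$, an observer who has to
estimate the medium along with the temperature cannot do better than
$t^{-\beta/(2\beta+5)}$ in the minimax sense.
\end{remark}

%
\section{Conclusions}\label{sec:conclusions}
%

On the interval, the rate \eqref{eq:RR} with $\alpha=\beta$ cannot be improved in any
time-independent medium, nor in any medium that is uniformly $1/2$-H\"older in
space. Suitable rougher time-dependent media lower the degree of ill-posedness from
$2$ to $3/2+s$, and for $s>0$ the Kalman--Bucy filter realises this gain without any
change of prior. Theorem~\ref{thm:minimax} shows that the gain is the largest
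possible. On the torus it shrinks to a logarithm for $d=2$ and vanishes for $d\ge3$.

Three extensions are not covered by our proofs. The lower bounds concern media that
are fixed in advance, and we do not know whether feedback from the measurements can
improve the rates. For $d\ge2$ we have treated only periodic boundary conditions.
Finally, Theorem~\ref{thm:hidden} requires $\gamma=0$. Additive model noise excites
the state even when the drift vanishes and so reveals something about the medium,
which would call for a different version of Lemma~\ref{lem:KL}.

\section*{Appendix: Smoothing estimate for the propagator}

The bound \eqref{eq:nash} is a form of the heat kernel estimate of \citet{Nash58}. We
derive it by the volume contraction argument used in the theory of attractors
\citep[Chapter V]{Tem97}. Take $N$ solutions of $\dot z+A_tz=0$ that are orthonormal
at time $\tau$. Let $E_t$ be their span and $\mathcal G_t$ their Gram determinant.
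This determinant is absolutely continuous, and it stays zero if it ever vanishes.
While it is positive, we have for almost every $t$
\[
\frac{\dd}{\dd t}\log\mathcal G_t=-2\tr(A_t|_{E_t})
\le-\frac2\Lambda\sum_{j\le N}\lambda_j\le-2cN^{1+2/d},
\]
by the variational characterisation of $\lambda_1+\dots+\lambda_N$. The supremum of
$\mathcal G_{\tau+h}^{1/2}$ over all orthonormal initial data is the product of the
$N$ largest singular values of $U(\tau+h,\tau)$. The $N$th singular value is
therefore at most $\exp(-chN^{2/d})$, and
\[
\|U(\tau+h,\tau)\|_\HS^2\le e^{-ch}\sum_{N\ge1}\exp(-chN^{2/d})\lesssim h^{-d/2}e^{-ch}.
\]

\end{document}
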